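# A Direct Proof of the Generalization Bound for Convex Combinations of Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

C2LM, introduced by Zantedeschi, Emonet and Sebban, learns a metric by assigning a convex combination of local models to each pair of regions of the input space. Its generalization bound is an instance of the robustness theorem of Xu and Mannor, whose proof combines a decomposition into conditional expectations with the Bretagnolle-Huber-Carol inequality. In this paper, we prove the same bound, with the same constants, without either ingredient. We round the loss up on each cell of the partition, so that only the undersampled cells matter, and control those cells by one use of Markov's inequality. No concentration theorem is invoked, not even Hoeffding's lemma. The argument applies to every robust algorithm, and we instantiate it for Mahalanobis-like distances and bilinear similarities.

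## 1. Introduction

Local metric learning fits one distance or similarity to each region of the input space. To compare points from different regions, C2LM [9] learns convex combinations of these local models. Its main guarantee [9, Lemma 2] states that, with probability at least $1-\delta$ over $n$ training pairs, the true and empirical losses satisfy

$$|R^l-\hat R^l|\le \theta\sqrt2\,\gamma_1+\gamma_2+B\sqrt{\frac{2H\ln2+2\ln(1/\delta)}{n}}. \tag{1}$$

Here $\theta$ is a Lipschitz constant of the local models, $B$ bounds the loss, and $H$ is the number of cells in a partition of resolution $(\gamma_1,\gamma_2)$.

The established proof estimates, in absolute value, the error on the frequency of every cell. This is more than is needed. A nonnegative loss that is constant on cells can be underestimated only because some cells received too few training pairs, and the probability of receiving too few is especially easy to bound. Overestimating the loss $l$ is the same as underestimating $B-l$.

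This paper makes two contributions:

1. We give a short, self-contained proof of Eq. 1, valid for any robust algorithm.
2. We derive the Mahalanobis and bilinear cases from the triangle inequality, with no gradient computation.

Section 2 reviews the existing proofs and Section 3 fixes the setting. Section 4 contains the proof and its two instantiations. Section 5 compares it with the established argument.

## 2. Related Work

The closest work is that of Xu and Mannor [8], whose proof is the simplest earlier one we know. They write the true loss in terms of conditional means on the cells, then add and subtract a hybrid sum in which these means carry the empirical frequencies. One resulting term is bounded by robustness and the other by the $\ell_1$ deviation of a multinomial vector. That deviation is handled by the Bretagnolle-Huber-Carol (BHC) inequality [7, Proposition A.6.6]. The same inequality underlies [9] and the extension of robustness to metric learning in [1].

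Later work has aimed at sharper statements. Kawaguchi et al. [4] obtain data-dependent bounds from new multinomial inequalities, and Than et al. [6] refine the robustness term. Both require more concentration machinery. The Lipschitz constants used in [9] are computed by differentiation in a separate note [10].

The individual devices used below are classical. Rounding a function up on the cells of a partition is the idea behind upper Darboux sums and bracketing [7]. Summing over the $2^H$ unions of cells is part of the usual proof of the BHC inequality, and appears in the treatment of Markov chains in [8]. The exponential moment method is due to Bernstein and Chernoff. Its lower-tail form, which needs only a second-order bound on $e^{-t}$, can be found in Maurer [5]. Our contribution is a one-sided arrangement of the proof in which these elementary steps suffice.

## 3. Convex Combinations of Local Models

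### 3.1. Notations

Let $U\subset\mathbb R^d$ be the compact instance space, $X=U^2$ the space of pairs, and $Y\subset\mathbb R$ the set of target values. A valued pair is written $p=(x,y)\in\mathcal Z=X\times Y$, with $x=(x_1,x_2)$. The training set $P=(p_1,\dots,p_n)$ consists of independent draws from a distribution $\mu$ on $\mathcal Z$, and $\hat\mu(A)$ is the fraction of these draws that fall in $A$. All sets and functions are assumed measurable.

### 3.2. Learning Problem

The space $U$ is divided into fixed regions $R_1,\dots,R_K$, with local models $s_1,\dots,s_K:X\to\mathbb R$. Each pair of regions receives a vector $W_{ij}=W_{ji}$ of nonnegative weights summing to 1. For $x\in R_i\times R_j$, the loss is

$$l(W,p)=\Big|\sum_{z=1}^K W_{ijz}\,s_z(x)-y\Big|,$$

and it is assumed to be at most $B$. The true and empirical losses are

$$R^l=\mathbb E_{p\sim\mu}\,l(W,p),\qquad \hat R^l=\frac1n\sum_{k=1}^n l(W,p_k).$$

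C2LM returns weights $W=W_P$ that minimize $\hat R^l$ plus two regularizers, whose form plays no role here.

## 4. Robustness and Generalization Bound

### 4.1. Theoretical guarantees

We work with the partition used in the proof of [9, Lemma 1]. It consists of $H$ cells $C_1,\dots,C_H$ of $\mathcal Z$, fixed before sampling, such that any $p,p'$ in the same cell satisfy:

- **(a)** $\|x_1-x_1'\|_2\le\gamma_1$, $\|x_2-x_2'\|_2\le\gamma_1$ and $|y-y'|\le\gamma_2$;
- **(b)** $x$ and $x'$ lie in the same product $R_i\times R_j$.

In [9], $H$ is the product of covering numbers $\mathcal N(\gamma_1/2,X,\|\cdot\|_2)\,\mathcal N(\gamma_2/2,Y,|\cdot|)$, and (b) is taken as part of the construction. We return to (b) in Section 5.

**Definition 1** (Algorithmic Robustness [8]). An algorithm $P\mapsto W_P$ is $(H,\epsilon)$-robust if there is a fixed partition of $\mathcal Z$ into $H$ cells such that, for every $P$,

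$$|l(W_P,p)-l(W_P,p')|\le\epsilon$$

whenever a training pair $p$ and an arbitrary $p'\in\mathcal Z$ share a cell. The value $\epsilon$ may depend on $P$.

**Lemma 1.** If each $s_z$ is $\theta_z$-Lipschitz for the Euclidean norm on $X$, then C2LM is $(H,\theta\sqrt2\gamma_1+\gamma_2)$-robust, with $\theta=\max_z\theta_z$.

*Proof.* Let $p,p'$ share a cell. By (b) they use the same vector $W_{ij}$, and by (a) $\|x-x'\|_2\le\sqrt2\gamma_1$. The triangle inequality gives

$$|l(W,p)-l(W,p')|\le\sum_z W_{ijz}|s_z(x)-s_z(x')|+|y-y'|\le\theta\sqrt2\gamma_1+\gamma_2.\qquad\square$$

We now turn to the main result.

**Theorem 2.** Consider an $(H,\epsilon)$-robust algorithm with any loss taking values in $[0,B]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|R^l-\hat R^l|\le\epsilon+B\tau,\qquad\text{where }\ \tau=\sqrt{\frac{2H\ln2+2\ln(1/\delta)}{n}}.$$

In particular, C2LM satisfies Eq. 1.

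*Proof.* Let $\Delta$ be the largest value of $\mu(A)-\hat\mu(A)$ over the at most $2^H$ unions of cells $A$.

*Rounding up.* Let $m_h\in[0,B]$ be the supremum of $l(W_P,\cdot)$ on $C_h$. Every pair in $C_h$ has loss at most $m_h$. By robustness, every training pair in $C_h$ has loss at least $m_h-\epsilon$. Hence

$$R^l-\hat R^l\ \le\ \epsilon+\sum_{h=1}^H m_h\big(\mu(C_h)-\hat\mu(C_h)\big)\ \le\ \epsilon+B\Delta. \tag{2}$$

For the second inequality, keep only the cells with $\mu(C_h)>\hat\mu(C_h)$ and raise their $m_h$ to $B$. The loss $B-l$ satisfies the same hypotheses, so $|R^l-\hat R^l|\le\epsilon+B\Delta$.

*Bounding $\Delta$.* For a fixed set $A$ of mass $q=\mu(A)$ and a single draw $p$,

$$\mathbb E\,e^{\tau(q-\mathbf 1_A(p))}=e^{\tau q}\big(1+q(e^{-\tau}-1)\big)\le e^{q(e^{-\tau}-1+\tau)}\le e^{\tau^2/2}. \tag{3}$$

Eq. 3 uses $1+u\le e^u$ and then $e^{-\tau}\le1-\tau+\tau^2/2$. Markov's inequality and the independence of the $n$ draws now give

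$$\mathbb P(\Delta>\tau)\le e^{-n\tau^2}\sum_A\mathbb E\,e^{n\tau(\mu(A)-\hat\mu(A))}\le2^He^{-n\tau^2/2}=\delta, \tag{4}$$

where the sum runs over the unions of cells. $\square$

### 4.2. Derivation for Mahalanobis-like Local Models

Let $s_z(x)=\sqrt{(x_1-x_2)^TM_z(x_1-x_2)}$ with $M_z=L_z^TL_z$, and set $\|L\|_2=\max_z\|L_z\|_2$.

**Corollary 3.** With probability at least $1-\delta$,

$$|R^l-\hat R^l|\le2\gamma_1\|L\|_2+\gamma_2+B\tau.$$

*Proof.* Since $s_z(x)=\|L_z(x_1-x_2)\|_2$, the triangle inequality gives

$$|s_z(x)-s_z(x')|\le\|L_z\|_2\big(\|x_1-x_1'\|_2+\|x_2-x_2'\|_2\big)\le\sqrt2\,\|L_z\|_2\,\|x-x'\|_2.$$

Apply Eq. 1 with $\theta=\sqrt2\|L\|_2$. $\square$

### 4.3. Derivation for Bilinear Similarity Local Models

Let $s_z(x)=x_1^TM_zx_2$, set $\|M\|_2=\max_z\|M_z\|_2$, and let $R$ bound the Euclidean norm on $U$.

**Corollary 4.** With probability at least $1-\delta$,

$$|R^l-\hat R^l|\le2\gamma_1\|M\|_2R+\gamma_2+B\tau.$$

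*Proof.* We have

$$|s_z(x)-s_z(x')|=\big|(x_1-x_1')^TM_zx_2+(x_1')^TM_z(x_2-x_2')\big|\le\sqrt2\,\|M_z\|_2R\,\|x-x'\|_2.$$

Apply Eq. 1 with $\theta=\sqrt2\|M\|_2R$. $\square$

## 5. Discussion

The following remarks are not needed for the proofs above.

**Comparison with the established proof.** The simplification concerns both halves of the argument of [8].

- In the deterministic half, Eq. 2 replaces the conditional means, the hybrid sum and the two separately estimated error terms.
- In the probabilistic half, [8] cites the BHC inequality. Its usual proof converts an $\ell_1$ norm into a maximum over subsets and applies Hoeffding's inequality, which in turn rests on Hoeffding's lemma. Here no $\ell_1$ norm is formed, and Eqs. 3 and 4 are the entire probabilistic argument.

**Two by-products.** The shorter route also loses less. First, Hoeffding's inequality [3] states that $\mathbb P(\mu(A)-\hat\mu(A)>t)\le e^{-2nt^2}$ for a fixed set $A$ and $t>0$. Using it in Eq. 4 with $t=\tau/2$ improves $B\tau$ to $B\tau/2$.

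Second, set $c=1-e^{-1}$. Then $\mathbb E\,e^{cq-\mathbf 1_A(p)}=e^{cq}(1-cq)\le1$. By Markov's inequality, with probability at least $1-\delta$, every union of cells satisfies $c\mu(A)-\hat\mu(A)\le\ln(2^H/\delta)/n$. Repeating Eq. 2 with $c\mu$ in place of $\mu$ gives a bound in the style of Catoni [2]:

$$R^l\le\frac{e}{e-1}\Big(\hat R^l+\epsilon+B\,\frac{H\ln2+\ln(1/\delta)}{n}\Big).$$

Its sampling term has order $1/n$, whereas the $\ell_1$ deviation has order $1/\sqrt n$ as soon as two cells have positive mass.

**The role of condition (b).** The statement of [9, Lemma 2] takes robustness as its premise, and Theorem 2 assumes nothing more. Condition (b) serves only to verify that premise, here as in [9]. A cover chosen without regard to the regions need not satisfy it. Intersecting its cells with the products $R_i\times R_j$ restores (b), with at most $K^2H$ cells.

Condition (b) cannot simply be dropped. Split $U=[0,1]$ into $K=n\ge2$ equal intervals, draw pairs uniformly, and let $Y=\{0\}$. Take $s_1\equiv0$, all other models equal to 1, and zero regularization. One minimizer selects $s_1$ on the unordered pairs of regions seen in training and $s_2$ elsewhere. It has $\hat R^l=0$ and $R^l\ge1-2/n$. Yet without (b) we could take $\gamma_1=2$, $\theta=\gamma_2=0.1$ and $H=B=1$, and the right-hand side of Eq. 1 would be below $1/2$ for large $n$.

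## 6. Conclusion

We proved the generalization bound of C2LM, with its original constants and in both of its instantiations, from a rounding step and one exponential moment. The proof covers every algorithm that is robust in the sense of Xu and Mannor. Since the event $\{\Delta\le\tau\}$ depends only on the sample and the partition, the local models may be trained on the same sample as the weights. A natural next question is how much of the argument survives when the regions are also learned from that sample.
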